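\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\xh}{\hat{x}}
\newcommand{\Rad}{\mathrm{Rad}}
\newcommand{\Ang}{\mathrm{Ang}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{One Potential and One Coupling:\\
A Short Proof of Fast Langevin Mixing for Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Daras, Dagan, Dimakis and Daskalakis: for
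an expansive random ReLU generator with latent dimension $n$, the Langevin
algorithm samples the posterior up to Wasserstein error
$\epsilon+e^{-\Omega(n)}$ in $O(\log(1/\epsilon)/\epsilon^2)$ steps. The
original argument shows that a trajectory reaches a region of convexity and then
remains in it. We observe that the nonlinear part of the drift is bounded, so it
is enough to locate the chain at one time step at a time. A single explicit
potential, which does not involve the loss, does this for both the chain and the
posterior. One linear recursion then gives the theorem.
\end{abstract}

\section{Introduction}

In compressed sensing with a generative prior \citep{bora}, one observes linear
measurements $y=AG(z^*)$ of the output of a generator $G$ and looks for the
latent vector $z^*$. The squared loss is neither convex nor smooth. For expansive
ReLU networks with random weights, \citet{hv} showed that descent can stall only
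near $z^*$ or near one negative multiple of it. \citet{huang} turned this into a
recovery guarantee for gradient descent with sign flips.

\citet{daras} passed from recovery to sampling. Their main theorem says that the
Langevin algorithm, with no sign flips, approaches the posterior in a number of
steps that is independent of the dimension. Their proof studies an idealized
loss, smooths it near the origin, bounds the time to hit a ball in which it is
convex, confines the iterates to that ball, couples them with a diffusion, and
finally returns to the true loss.

\textit{We show that one drift inequality and one coupling suffice.} Up to a
small error, the gradient of the loss is $x-h(x)$ with $\|h\|\le1$. Hence a step
of size $\eta$ taken outside the contracting region costs the coupling only
$O(\eta)$, wherever it is taken. It does not matter when the chain first enters
this region, or whether it ever leaves.

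\medskip
\noindent\textbf{Our Contributions:}
\begin{enumerate}
\item We prove the theorem of \citet{daras} for large $n$, the case their
argument treats, in four short lemmas (Table~\ref{tab}). The only result about
networks that we import is the gradient estimate of \citet{huang}, which the
original proof also imports.
\item We work with the true loss throughout. This shows that the conditions on
$G$ and $A$ are needed only with constant $O(\epsilon^2)$, whatever the
dimension.
\item The statement of the theorem has no lower bound on $n$. We cover the
finitely many remaining dimensions with one further lemma.
\end{enumerate}

\begin{table}[ht]
\centering\small
\begin{tabular}{ll}
\toprule
Step in Appendix B of \citet{daras} & In this paper\\
\midrule
Polar Hessian, smoothness, critical points (B.2, B.5)
 & one first derivative (Lemma~\ref{lem:h})\\
Smoothed loss and a potential built on it (B.8, B.10)
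 & an explicit potential (Lemma~\ref{lem:V})\\
Lower and upper tail bounds for the norm (B.6, B.7)
 & one exponential moment (Lemma~\ref{lem:loc})\\
Hitting time of the convex region (B.9, B.10) & not needed\\
Confinement by stochastic domination (B.12) & not needed\\
Coupling with the diffusion (B.11) & one recursion (Lemma~\ref{lem:couple})\\
Passage from the idealized to the true loss (B.13)
 & an additive term in that recursion\\
\bottomrule
\end{tabular}
\caption{The two proofs compared, for large $n$.}
\label{tab}
\end{table}

\section{Langevin Sampling with a Random Generator}

\paragraph{Setting}
Fix a depth $d\ge2$, matrices $W^{(i)}\in\R^{n_i\times n_{i-1}}$ with $n_0=n$, a
matrix $A\in\R^{m\times n_d}$ and a nonzero $z^*\in\R^n$. The generator and the
loss are
\[
G(z)=\mathrm{ReLU}\bigl(W^{(d)}\cdots\mathrm{ReLU}(W^{(1)}z)\cdots\bigr),
\qquad
f(z)=\frac{2^d}{2}\,\|AG(z)-AG(z^*)\|^2 .
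\]
The factor $2^d$ compensates for the halving of the squared norm at each layer.

\paragraph{Posterior Sampling}
The target is the probability measure $\mu\propto e^{-\beta f}$. The Langevin
algorithm is the Markov chain
\begin{equation}\label{eq:chain}
z_{t+1}=z_t-\eta\nabla f(z_t)+\sqrt{2\eta/\beta}\,u_t,
\qquad u_t\sim N(0,I_n)\text{ independent}.
\end{equation}
Where $f$ is not differentiable, $\nabla f$ is any Borel choice of Clarke
subgradient. We write $Z_t$ for the law of $z_t$, and $\cW(P,Q)$ for the infimum
of $\E\|X-Y\|$ over couplings of $X\sim P$ and $Y\sim Q$.

\section{Theoretical Results}

The hypotheses on $G$ and $A$ are the conditions WDC and RRIC of \citet{hv}.
Appendix~\ref{app:formal} recalls them and gives the precise statement.

\begin{theorem}[Informal; \citealp{daras}]
Let $\|z^*\|=1$, $\|z_0\|=O(1)$, $\eta=\Theta(\epsilon^2)$ and $\beta=Cn$ for a
large constant $C$. If WDC and RRIC hold with constant $O(\epsilon^2)$, then
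$\cW(Z_t,\mu)\le\epsilon+e^{-\Omega(n)}$ for all
$t\ge\Omega(\log(1/\epsilon)/\epsilon^2)$.
\end{theorem}

\paragraph{Sketch of the proof:}
We have $\nabla f(x)\approx x-h(x)$, where $\|h\|\le1$ and $h$ is
$\frac12$-Lipschitz on a truncated cone $K$ around $z^*$. Drive the chain and the
stationary diffusion by the same noise. Their mean distance $\Delta_t$ then obeys
\[
\Delta_{t+1}\le(1-\eta/2)\Delta_t
+O(\eta)\bigl(\epsilon+\Pr[z_t\notin K]+\mu(K^c)\bigr).
\]
It remains to bound the two probabilities. Let $r=\|x\|$ and let $\theta$ be the
angle between $x$ and $z^*$. The drift $h(x)-x$ raises $r$ when $r<1/\pi$, lowers
$r$ when $r>1$, and never raises $\theta$. Its effect on $\theta$ vanishes at
$\theta=\pi$, but there the noise raises $\cos\theta$ at a rate of order
$n/\beta$. So a potential made of $1-\cos\theta$ and a flat-bottomed well in $r$
drifts downward unless it is already small. Its exponential moment shows that
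both probabilities are $e^{-\Omega(n)}$. Appendix~\ref{app:proof} contains the
complete argument.

\section{Related Work}

The closest work is \citet{daras}, whose proof is the only earlier one we know
of. We keep three of its ideas: a cut-off term $-\cos\theta$ in the potential,
whose Laplacian is of order $-n$ at the saddle; a concave cap at the origin; and
synchronous coupling with the stationary diffusion. Our departures are to remove
the loss from the potential and to replace control of trajectories by control of
marginals. The field $h$ comes from \citet{hv}. \citet{huang} proved that it is
Lipschitz away from the origin, and our Lemma~\ref{lem:h} gives a bound of that
kind with an extra factor $\theta$.

The probabilistic tools are classical. Deriving exponential moments from a
negative drift goes back at least to \citet{hajek}. Synchronous coupling is the
usual approach to strongly convex potentials \citep{dm}, and \citet{dk} used it
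with inexact gradients. Our treatment of bounded $n$, by a change of measure
followed by ergodicity, is in the manner of \citet{rrt}. That high-dimensional
noise acts as a drift on summary statistics is a theme of \citet{bgj}.

Under different assumptions, \citet{nguyen} analyze Langevin dynamics for smooth
generators in terms of a Cheeger constant. For spiked matrix models, \citet{ggy}
prove fast mixing by showing that the dynamics reach a region of convexity and
remain there.

\section{Conclusions}

Fast mixing for random ReLU generators follows from a few first-order properties
of the field $h$: it is bounded, it points outward, it turns toward $z^*$, and it
varies slowly near the ray through $z^*$. The proof needs no description of the
Hessian or of the critical points of the loss. As in the original theorem, the
depth is a constant, and we have not optimized the dependence on it.

\begin{thebibliography}{99}

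\bibitem[Ben Arous et~al.(2022)]{bgj}
Ben Arous, G., Gheissari, R., and Jagannath, A.
High-dimensional limit theorems for SGD: Effective dynamics and critical scaling.
arXiv:2206.04030, 2022.

\bibitem[Bora et~al.(2017)]{bora}
Bora, A., Jalal, A., Price, E., and Dimakis, A.~G.
Compressed sensing using generative models. In \emph{ICML}, 2017.

\bibitem[Boucheron et~al.(2013)]{blm}
Boucheron, S., Lugosi, G., and Massart, P.
\emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Dalalyan and Karagulyan(2019)]{dk}
Dalalyan, A.~S. and Karagulyan, A.
User-friendly guarantees for the Langevin Monte Carlo with inaccurate gradient.
\emph{Stochastic Processes and their Applications}, 129, 2019.

\bibitem[Daras et~al.(2022)]{daras}
Daras, G., Dagan, Y., Dimakis, A.~G., and Daskalakis, C.
Score-guided intermediate layer optimization: Fast Langevin mixing for inverse
problems. In \emph{ICML}, 2022. arXiv:2206.09104.

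\bibitem[Daskalakis et~al.(2020)]{drz}
Daskalakis, C., Rohatgi, D., and Zampetakis, M.
Constant-expansion suffices for compressed sensing with generative priors.
In \emph{NeurIPS}, 2020.

\bibitem[Durmus and Moulines(2019)]{dm}
Durmus, A. and Moulines, \'E.
High-dimensional Bayesian inference via the unadjusted Langevin algorithm.
\emph{Bernoulli}, 25, 2019.

\bibitem[Gheissari et~al.(2026)]{ggy}
Gheissari, R., Grant, C., and Yu, T.
Mixing times of Langevin dynamics for spiked matrix models.
arXiv:2604.20008, 2026.

\bibitem[Hajek(1982)]{hajek}
Hajek, B.
Hitting-time and occupation-time bounds implied by drift analysis with
applications. \emph{Advances in Applied Probability}, 14, 1982.

\bibitem[Hand and Voroninski(2018)]{hv}
Hand, P. and Voroninski, V.
Global guarantees for enforcing deep generative priors by empirical risk.
In \emph{COLT}, 2018. arXiv:1705.07576.

\bibitem[Huang et~al.(2021)]{huang}
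Huang, W., Hand, P., Heckel, R., and Voroninski, V.
A provably convergent scheme for compressive sensing under random generative
priors. \emph{Journal of Fourier Analysis and Applications}, 27, 2021.
Lemma numbers refer to arXiv:1812.04176.

\bibitem[Karatzas and Shreve(1991)]{ks}
Karatzas, I. and Shreve, S.~E.
\emph{Brownian Motion and Stochastic Calculus}. Springer, second edition, 1991.

\bibitem[Nguyen et~al.(2021)]{nguyen}
Nguyen, T.~V., Jagatap, G., and Hegde, C.
Provable compressed sensing with generative priors via Langevin dynamics.
arXiv:2102.12643, 2021.

\bibitem[Raginsky et~al.(2017)]{rrt}
Raginsky, M., Rakhlin, A., and Telgarsky, M.
Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic
analysis. In \emph{COLT}, 2017.

\bibitem[Trevisan(2016)]{trevisan}
Trevisan, D.
Well-posedness of multidimensional diffusion processes with weakly differentiable
coefficients. \emph{Electronic Journal of Probability}, 21, 2016.
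arXiv:1507.01357.

\bibitem[Veretennikov(1997)]{ver}
Veretennikov, A.~Yu.
On polynomial mixing bounds for stochastic differential equations.
\emph{Stochastic Processes and their Applications}, 70, 1997.

\end{thebibliography}

\appendix

\section{Formal statement}\label{app:formal}

For $x\neq0$ we write $\xh=x/\|x\|$. Matrices and higher derivatives carry the
operator norm.

\begin{definition}
A matrix with rows $w_j$ satisfies the \emph{Weight Distribution Condition} (WDC)
with constant $\delta$ if, for all nonzero $x,y$, with $\alpha=\angle(x,y)$,
\[
\Bigl\|\sum_j\one_{\langle w_j,x\rangle>0}\one_{\langle w_j,y\rangle>0}\,
w_jw_j^\top-\frac{\pi-\alpha}{2\pi}I-\frac{\sin\alpha}{2\pi}S_{x,y}\Bigr\|
\le\delta .
\]
Here $S_{x,y}$ is the linear map that swaps $\xh$ with $\hat y$ and vanishes on
$\{x,y\}^\perp$.
\end{definition}

\begin{definition}
$A$ satisfies the \emph{Range Restricted Isometry Condition} (RRIC) with constant
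$\delta$ if $|\langle Av,Av'\rangle-\langle v,v'\rangle|\le\delta\|v\|\|v'\|$
whenever each of $v,v'$ is a difference of two points in the range of $G$.
\end{definition}

Suitably scaled Gaussian matrices satisfy these conditions with high probability
if the layers expand enough and $m$ is large enough \citep{hv,drz}. The theorem
is deterministic in $G$ and $A$.

\begin{theorem}\label{thm}
Let $d\ge2$ and $M\ge1$, and let $C_4$ be any constant that is sufficiently large
in terms of $d$. There are positive $C_1,C_2,C_3,C_5$, depending only on
$d,M,C_4$, with the following property. Let $n\ge1$ and $0<\epsilon\le1/2$.
Suppose that every $W^{(i)}$ satisfies WDC and $A$ satisfies RRIC with constant
$\delta\le C_5\epsilon^2$, and that
\[
\beta\|z^*\|^2=C_4n,\qquad
C_3\epsilon^2\le\eta\le MC_3\epsilon^2,\qquad
\|z_0\|\le M\|z^*\| .
\]
Then for every $t\ge C_1\log(1/\epsilon)/\epsilon^2$,
\[
\cW(Z_t,\mu)\le\bigl(\epsilon+e^{-C_2n}\bigr)\|z^*\| .
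\]
\end{theorem}

With $M=1000$ this is Theorem~A.4 of \citet{daras}, read with the conventions of
its proof. We spell these out.
\begin{itemize}
\item Their statement places $\beta$ in both the loss and the noise. Their proof
(B.3 and B.4) counts it once, as in \eqref{eq:chain}, which is what makes $\mu$
the Gibbs measure of the dynamics.
\item They rescale the weights where we put $2^d$ in the loss. Any other constant
factor in $f$ only rescales $C_3$ and $C_4$.
\item They prove the case $\|z^*\|=1$, $\beta=C_4n$, and then rescale. Rescaling
preserves $\beta\|z^*\|^2$.
\item Some upper bound on $\epsilon$ is implicit, since $\epsilon=1$ would allow
$t=0$. Any constant below $1$ can replace $1/2$, with the same proof.
\end{itemize}

\section{Proof}\label{app:proof}

\subsection{Overview}

Sections~\ref{sec:prel} and~\ref{sec:setting} state the outside results used for
large $n$. Section~\ref{sec:h} finds a set $K$ on which $h$ is a contraction.
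Section~\ref{sec:V} defines the potential, and Section~\ref{sec:loc} uses it to
show that $Z_t$ and $\mu$ put almost all their mass on $K$.
Section~\ref{sec:couple} carries out the coupling, which settles large $n$.
Section~\ref{sec:small} treats bounded $n$, and Section~\ref{sec:end} chooses the
constants.

\subsection{Preliminaries}\label{sec:prel}

\begin{fact}[Gaussian concentration; {\citealp[Theorem~5.5]{blm}}]
\label{fact:gauss}
If $F\colon\R^n\to\R$ is $L$-Lipschitz and $u\sim N(0,I_n)$, then
$\E e^{F(u)}\le e^{\E F(u)+L^2/2}$.
\end{fact}

The generator of the Langevin diffusion is
\[
\cL\varphi=\beta^{-1}\triangle\varphi-\langle\nabla f,\nabla\varphi\rangle
=\beta^{-1}e^{\beta f}\operatorname{div}\bigl(e^{-\beta f}\nabla\varphi\bigr).
\]
Since $f$ is locally Lipschitz, $\int\cL\varphi\,d\mu=0$ for smooth compactly
supported $\varphi$. That is, $\mu$ is a stationary solution of the
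Fokker--Planck equation. Such a solution is always realized by a process.

\begin{fact}[Stationary diffusion; {\citealp[Theorem~2.5]{trevisan}}]
\label{fact:Y}
If $\int\|\nabla f\|\,d\mu<\infty$, then on any finite time interval the equation
$dY_s=-\nabla f(Y_s)\,ds+\sqrt{2/\beta}\,dB_s$ has a weak solution with
$Y_s\sim\mu$ for every $s$.
\end{fact}

\subsection{Setting}\label{sec:setting}

As $G$ is positively homogeneous, dividing $z_t$ and $z^*$ by $\|z^*\|$ gives the
same problem with $\beta\|z^*\|^2$ in place of $\beta$. So we take $\|z^*\|=1$
and $\beta=C_4n$.

\paragraph{Notation.}
The letters $c,C$ denote positive constants that depend only on $d,M,C_4$ and may
change from line to line. ``Small'' and ``large'' refer to thresholds of the same
kind. Throughout, $\eta$ and $\delta$ are small. For $x\ne0$ put $r=\|x\|$ and
$\theta=\angle(x,z^*)\in[0,\pi]$.

\medskip
Let $g(s)=\arccos\bigl((1-\frac s\pi)\cos s+\frac{\sin s}{\pi}\bigr)$. Starting
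from $\theta_0=\theta$ and $h_0=z^*$, define
\begin{equation}\label{eq:rec}
\theta_{i+1}=g(\theta_i),\qquad
h_{i+1}=\Bigl(1-\frac{\theta_i}{\pi}\Bigr)h_i+\frac{\sin\theta_i}{\pi}\,\xh ,
\end{equation}
and set $h(x)=h_d$ and $h(0)=0$. The following is the noiseless case of
\citet[Lemma~5.2]{huang}, multiplied by $2^d$. Their formula for the limiting
field is \eqref{eq:rec} unrolled.

\begin{fact}[Gradient estimate]\label{fact:grad}
If WDC and RRIC hold with constant $\delta\le(16\pi d^2)^{-2}$, then for all
$x\neq0$,
\begin{equation}\label{eq:grad}
\nabla f(x)=x-h(x)+\xi(x),\qquad\|\xi(x)\|\le C_0d^3\sqrt\delta\,(1+r),
\end{equation}
where $C_0$ is a universal constant.
\end{fact}

\subsection{Properties of the drift}\label{sec:h}

\begin{lemma}\label{lem:h}
For $x\ne0$:
\begin{enumerate}
\item $\|h(x)\|\le1$ and $\langle h(x),\xh\rangle=\cos\theta_d\ge1/\pi$.
\item $h(x)=az^*+b\xh$ for scalars $a,b$ with $a\ge2^{1-d}(1-\theta/\pi)$.
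\item Along any unit-speed segment that avoids $0$, the field $h$ is Lipschitz
and its derivative satisfies $\|\dot h\|\le d\cdot\theta/r$ almost everywhere.
\end{enumerate}
\end{lemma}

\begin{proof}
Differentiating $\cos g$ gives $g'(s)\sin g(s)=(1-\frac s\pi)\sin s$. The planar
vector $(1-\frac s\pi)(\cos s,\sin s)+\frac{\sin s}\pi(1,0)$ has norm at most $1$
and first coordinate $\cos g(s)$. Its second coordinate is therefore at most
$\sin g(s)$, which shows that $0\le g'\le1$. Also $g(0)=0$, $g(\pi)=\pi/2$ and
$\cos g(\pi/2)=1/\pi$. Hence $\theta_i\le\theta$ for all $i$, $\theta_i\le\pi/2$
for $i\ge1$, and $\cos\theta_i\ge1/\pi$ for $i\ge2$.

Induction on \eqref{eq:rec} gives $\|h_i\|\le1$ and
$\langle h_i,\xh\rangle=\cos\theta_i$, which proves item~1. Item~2 holds with
$a=\prod_{i<d}(1-\theta_i/\pi)$. For item~3, differentiate \eqref{eq:rec}:
\[
\dot h_{i+1}=\Bigl(1-\frac{\theta_i}{\pi}\Bigr)\dot h_i
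-\frac{\dot\theta_i}{\pi}\,(h_i-\cos\theta_i\,\xh)
+\frac{\sin\theta_i}{\pi}\,\dot{\xh}.
\]
Here $|\dot\theta_i|\le|\dot\theta|\le\|\dot{\xh}\|\le1/r$, and the two facts
about $h_i$ give $\|h_i-\cos\theta_i\,\xh\|\le\sin\theta_i\le\theta$. Thus
$\|\dot h_{i+1}\|\le\|\dot h_i\|+\theta/r$, while $\dot h_0=0$.
\end{proof}

By item~3, $h$ is $\frac12$-Lipschitz on the convex set
\[
K=\Bigl\{x:\ \theta\le\frac1{40d},\ \ \langle x,z^*\rangle\ge\frac1{20}\Bigr\}.
\]
Since $\|h\|\le1$, it follows that for \emph{all} $x,y\in\R^n$,
\begin{equation}\label{eq:key}
\|h(x)-h(y)\|\le\tfrac12\|x-y\|+2\cdot\one_{x\notin K}+2\cdot\one_{y\notin K}.
\end{equation}
Item~1 and \eqref{eq:grad} also give the crude bound
\begin{equation}\label{eq:crude}
\|\nabla f(x)-x\|\le2+r/2 .
\end{equation}
This extends to $x=0$, where a subgradient is a convex combination of limits of
gradients. In particular $\|\nabla f\|\le2(1+r)$ and $f\ge r^2/4-2r$. So $\mu$ is
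well defined, it has Gaussian tails, and Fact~\ref{fact:Y} applies.

\subsection{Defining a potential function}\label{sec:V}

Define $\gamma>0$ by $1-3\gamma=\cos\frac1{40d}$. Our only requirement on $C_4$
is $C_4\ge10^4\,2^d/\gamma$.

Fix a smooth nondecreasing function $\sigma$ that equals $0$ on $(-\infty,0]$ and
$1$ on $[1,\infty)$. Define a cutoff $\chi$ and a well $\psi$ by
\[
\chi(r)=\sigma(10r-1),\qquad
\psi'(r)=\sigma(r-2)-r\,\sigma(3-10r),\qquad\psi(1)=0 .
\]
Thus $\chi$ rises from $0$ to $1$ on $[0.1,0.2]$. The well $\psi$ is
nonincreasing on $[0,0.3]$, zero on $[0.3,2]$ and nondecreasing afterwards, and
$\psi\le1$ on $[0,3]$. The potential is
\[
V(x)=\gamma\psi(r)+2-\chi(r)(1+\cos\theta).
\]
It is smooth on $\R^n$. Up to additive constants, it equals $-\gamma r^2/2$ for
$r\le0.1$ and $\gamma r-\cos\theta$ for $r\ge3$. Therefore
\begin{equation}\label{eq:der}
V\ge\gamma(r-3),\qquad\|\nabla^jV(x)\|\le C(1+r)^{1-j}\quad(j=1,2,3).
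\end{equation}
The constant is independent of $n$, because each directional derivative can be
computed in the span of $z^*$, $x$ and at most three directions. If
$V(x)\le3\gamma$, then $r>0.1$ and $\cos\theta\ge1-3\gamma\ge1/2$, so $x\in K$.
In other words,
\begin{equation}\label{eq:off}
V>3\gamma\quad\text{outside }K .
\end{equation}

\begin{lemma}\label{lem:V}
There are constants $\kappa,\Lambda>0$ such that, for large $n$ and all $x$,
\[
\cL V(x)\le-3\kappa(1+r)+\Lambda\,\one_{V(x)\le2\gamma}.
\]
\end{lemma}

\begin{proof}
We have $\cL V(0)=-\gamma/C_4$, so let $x\neq0$. Put $\tau=(n-1)/\beta$, so that
$1/(2C_4)\le\tau\le10^{-4}2^{-d}\gamma$. Writing
$V_r=\gamma\psi'-\chi'\cdot(1+\cos\theta)$ for the radial derivative,
\[
\nabla V=V_r\,\xh-\frac{\chi}{r}\,(z^*-\cos\theta\,\xh),\qquad
\triangle V=V_{rr}+(n-1)\Bigl(\frac{V_r}{r}+\frac{\chi\cos\theta}{r^2}\Bigr).
\]
By \eqref{eq:grad}, \eqref{eq:der} and Lemma~\ref{lem:h},
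\begin{equation}\label{eq:LV}
\cL V\le
\underbrace{V_r\Bigl(\cos\theta_d-r+\frac\tau r\Bigr)}_{\Rad}
+\underbrace{\frac{\chi}{r^2}\bigl(\tau\cos\theta-ra\sin^2\theta\bigr)}_{\Ang}
+C\Bigl(\frac1n+\sqrt\delta\Bigr)(1+r).
\end{equation}
Now $V_r\le0$ for $r\le0.3$, $V_r=0$ on $[0.3,2]$ and $V_r\ge0$ for $r\ge2$,
while $0.3<\cos\theta_d\le1$. So $\Rad\le0$ everywhere. As $\chi$ vanishes for
$r\le0.1$, we also have $\Ang\le1000\,\tau r\le\gamma r/10$ everywhere. We
distinguish four cases.
\begin{itemize}
\item If $r\le0.2$, then $V_r\le-\gamma r$, so $\Rad\le-\gamma r(0.1+\tau/r)$ and
$\Rad+\Ang\le-\gamma\tau$.
\item If $r\ge3$, then $V_r=\gamma$, so $\Rad\le-\gamma r/2$ and
$\Rad+\Ang\le-0.4\,\gamma r$.
\item If $0.2\le r\le3$ and $\cos\theta\le1-\gamma$, then $\chi=1$ and
$r^2\Ang\le-\tau/2$. This is immediate when $\cos\theta\le-1/2$. Otherwise
$a\ge2^{1-d}/3$ and $\sin^2\theta\ge\gamma/2$, so
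$ra\sin^2\theta\ge2^{-d}\gamma/15\ge2\tau$.
\item If $0.2\le r\le3$ and $\cos\theta>1-\gamma$, then $V\le2\gamma$ and
$\Rad+\Ang\le\gamma$.
\end{itemize}
Hence $\Rad+\Ang\le-4\kappa(1+r)+\Lambda\one_{V\le2\gamma}$ for suitable
constants $\kappa,\Lambda$. For large $n$ and small $\delta$, the last term of
\eqref{eq:LV} is at most $\kappa(1+r)$.
\end{proof}

\subsection{Both laws concentrate on the cone}\label{sec:loc}

\begin{lemma}\label{lem:loc}
Let $n$ be large. There is an integer $1\le t_0\le C/\eta$ such that, if
$X\sim\mu$ or if $X\sim Z_t$ with $t\ge t_0$, then
\[
\Pr[X\notin K]\le Ce^{-cn}\qquad\text{and}\qquad\E\|X\|\le C .
\]
\end{lemma}

\begin{proof}
Let $\ell$ be a constant with $\|\nabla V\|\le\ell$, and set
$\lambda=\kappa\beta/\ell^2$, a constant multiple of $n$. We show that
\begin{equation}\label{eq:mgf}
\E e^{\lambda V(X)}\le Ce^{5\gamma\lambda/2}.
\end{equation}
The first claim then follows from Markov's inequality and \eqref{eq:off}, and the
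second from Jensen's inequality and \eqref{eq:der}.

\emph{The posterior.} By Lemma~\ref{lem:V},
\[
\cL e^{\lambda V}
=\lambda e^{\lambda V}\Bigl(\cL V+\frac\lambda\beta\|\nabla V\|^2\Bigr)
\le\lambda\bigl(-\kappa e^{\lambda V}+\Lambda e^{2\gamma\lambda}\bigr).
\]
The left side has $\mu$-integral zero, since $V$ grows linearly and $\mu$ has
Gaussian tails. This gives \eqref{eq:mgf}.

\emph{The chain.} Condition on $z_t=x$, and write $z_{t+1}=x'+\zeta$ with
$x'=x-\eta\nabla f(x)$. Then $\|x'-x\|\le2\eta(1+r)$, so
$\|\nabla^2V\|\le C/(1+r)$ on the segment $[x,x']$. Also
$\E\|\zeta\|^3\le C\eta^{3/2}$. Taylor's theorem and \eqref{eq:der} give
\begin{align*}
\E V(x'+\zeta)&\le V(x')+(\eta/\beta)\triangle V(x')+C\eta^{3/2},\\
V(x')&\le V(x)-\eta\langle\nabla f(x),\nabla V(x)\rangle+C\eta^2(1+r),\\
\triangle V(x')&\le\triangle V(x)+Cn\eta(1+r).
\end{align*}
Combining these with Lemma~\ref{lem:V}, for small $\eta$ we get
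\[
\E V(x'+\zeta)\le V(x)+\eta\cL V(x)+C\eta^{3/2}(1+r)
\le V(x)-2\kappa\eta+\Lambda\eta\,\one_{V(x)\le2\gamma}.
\]
Apply Fact~\ref{fact:gauss} to $\lambda V(x'+\zeta)$ as a function of $u_t$. Here
$L^2/2=\lambda^2\ell^2\eta/\beta=\lambda\kappa\eta$. With
$q=e^{-\lambda\kappa\eta}$, we obtain
\[
\E e^{\lambda V(x'+\zeta)}
\le q\exp\bigl(\lambda V(x)+\lambda\Lambda\eta\,\one_{V(x)\le2\gamma}\bigr)
\le q\,e^{\lambda V(x)}+q\,(e^{\lambda\Lambda\eta}-1)\,e^{2\gamma\lambda}.
\]
Iterating, and using $s\le e^s-1\le se^s$,
\[
\E e^{\lambda V(z_t)}
\le q^te^{\lambda V(z_0)}
+\frac{e^{\lambda\Lambda\eta}-1}{e^{\lambda\kappa\eta}-1}\,e^{2\gamma\lambda}
\le e^{\lambda(V(z_0)-\kappa\eta t)}
+\frac\Lambda\kappa\,e^{\lambda(2\gamma+\Lambda\eta)} .
\]
Since $V(z_0)\le C$, this proves \eqref{eq:mgf} once $\Lambda\eta\le\gamma/2$ and
$t\ge t_0:=1+\lfloor V(z_0)/(\kappa\eta)\rfloor$.
\end{proof}

\subsection{Coupling the chain to the diffusion}\label{sec:couple}

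\begin{lemma}\label{lem:couple}
For large $n$ and all $t\ge t_0$,
\[
\cW(Z_t,\mu)\le C\bigl(e^{-\eta t/2}+\sqrt\eta+\sqrt\delta+e^{-cn}\bigr).
\]
\end{lemma}

\begin{proof}
Take $Y$ and $B$ from Fact~\ref{fact:Y}, and run \eqref{eq:chain} with
$u_t=(B_{(t+1)\eta}-B_{t\eta})/\sqrt\eta$. The noise cancels in
$D_t=z_t-Y_{t\eta}$, and \eqref{eq:grad} gives, almost surely for $t\ge1$,
\[
D_{t+1}=(1-\eta)D_t+\int_{t\eta}^{(t+1)\eta}
\Bigl[(Y_s-Y_{t\eta})+\bigl(\xi(Y_s)-\xi(z_t)\bigr)
+\bigl(h(z_t)-h(Y_s)\bigr)\Bigr]ds .
\]
For $t\ge t_0$, Lemma~\ref{lem:loc} applies to both $z_t$ and $Y_s$. Together
with \eqref{eq:crude}, \eqref{eq:grad} and \eqref{eq:key} respectively, it bounds
the three terms:
\begin{align*}
\E\|Y_s-Y_{t\eta}\|&\le C\eta+\sqrt{2\eta n/\beta}\le C\sqrt\eta,\\
\E\|\xi(Y_s)-\xi(z_t)\|&\le C\sqrt\delta,\\
\E\|h(z_t)-h(Y_s)\|&\le\tfrac12\E\|D_t\|+C\sqrt\eta+Ce^{-cn}.
\end{align*}
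Therefore
\[
\E\|D_{t+1}\|\le(1-\eta/2)\,\E\|D_t\|
+C\eta\bigl(\sqrt\eta+\sqrt\delta+e^{-cn}\bigr).
\]
Iterate from $t_0$, where $\E\|D_{t_0}\|\le C$ and $\eta t_0\le C$. The lemma
follows because $\cW(Z_t,\mu)\le\E\|D_t\|$.
\end{proof}

\subsection{Bounded dimension}\label{sec:small}

For bounded $n$, the term $e^{-C_2n}$ allows a constant error, so a qualitative
argument is enough. We use one more classical result.

\begin{fact}[Ergodicity; \citealp{ver}]\label{fact:erg}
Let $v\colon\R^n\to\R^n$ be Borel and locally bounded, with
$\langle v(x),x\rangle\to-\infty$ as $\|x\|\to\infty$. The diffusion
$dU_s=v(U_s)\,ds+\sqrt{2/\beta}\,dB_s$ has an invariant law $\nu$, and the law of
$U_s$ converges to $\nu$ in total variation, uniformly over starting points in
any bounded set.
\end{fact}

\begin{lemma}\label{lem:small}
For each $n\ge1$ there is $c_n>0$, depending only on $n,d,M,C_4$, such that
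$\cW(Z_t,\mu)\le1/2$ whenever $\eta,\delta\le c_n$ and $\eta t\ge1/c_n$.
\end{lemma}

\begin{proof}
In this proof constants may depend on $n$. Let $X$ be either the interpolated
chain, with $\underline s=\eta\lfloor s/\eta\rfloor$, or the stationary diffusion
$Y$, with $\underline s=s$. In both cases
\[
dX_s=-\nabla f(X_{\underline s})\,ds+\sqrt{2/\beta}\,dB_s,\qquad
\E\|X_s\|^2\le C,\qquad\E\|X_s-X_{\underline s}\|^2\le C\eta .
\]
The moment bounds come from \eqref{eq:crude}. For the chain, it gives
$\|x-\eta\nabla f(x)\|^2\le(1-\eta/2)r^2+8\eta$. For $Y$, integration by parts
gives $n/\beta=\int\langle x,\nabla f\rangle\,d\mu\ge\int(r^2/2-2r)\,d\mu$. A
maximal coupling and Cauchy--Schwarz now yield
$\cW(Z_t,\mu)\le C\,\TV(Z_t,\mu)^{1/2}$. So it suffices to show that, in both
cases, the law of $X_{t\eta}$ can be made arbitrarily close in total variation to
one fixed law $\nu$.

Take $U$ and $\nu$ from Fact~\ref{fact:erg} with $v(x)=h(x)-x$. Up to a rotation,
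this diffusion depends only on $n,d,\beta$. Given $T\ge1$ and $\eta t\ge T+2$,
choose $s_0>0$ in $\eta\mathbb Z$ with $T\le t\eta-s_0\le T+1$, and start $U$
from $X_{s_0}$ at time $s_0$. Since $\E\|X_{s_0}\|^2\le C$, the law of
$U_{t\eta}$ is as close to $\nu$ as we wish once $T$ is a large enough constant.

Both drifts have linear growth, so Girsanov's theorem applies
\citep[Corollary~3.5.16]{ks}. With Pinsker's inequality it gives
\[
\TV(X_{t\eta},U_{t\eta})^2\le\frac\beta8\int_{s_0}^{t\eta}
\E\bigl\|\nabla f(X_{\underline s})-X_s+h(X_s)\bigr\|^2ds .
\]
Let $\rho=\eta^{1/3}$. If $\|x\|>\rho$, then $\|h(x)-h(y)\|\le C\|x-y\|/\rho$ for
all $y$: use item~3 of Lemma~\ref{lem:h} when $\|x-y\|\le\rho/2$, and $\|h\|\le1$
otherwise. By \eqref{eq:grad}, the integrand is therefore at most
$C\bigl(\delta+\eta/\rho^2+\Pr[\|X_s\|\le\rho]\bigr)$.

The convex function $F(p)=\sqrt{p^2+\rho^2}$ has $|F'|\le1$ everywhere and
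$F''\ge1/(3\rho)$ on $[-\rho,\rho]$. It\^o's formula for
$F(\langle X_s,z^*\rangle)$ thus gives
$\int_{s_0}^{t\eta}\Pr[\|X_s\|\le\rho]\,ds\le CT\rho$. Altogether
\[
\TV(X_{t\eta},U_{t\eta})^2\le CT\bigl(\delta+\eta^{1/3}\bigr).
\]
Choose $T$ large, and then $c_n$ small.
\end{proof}

\subsection{Completing the proof}\label{sec:end}

\begin{proof}[Proof of Theorem~\ref{thm}]
Let $C,c$ be the constants of Lemma~\ref{lem:couple}. Fix $n_0$ such that, for
all $n\ge n_0$, that lemma applies and $Ce^{-cn}\le e^{-cn/2}$. Put
$C_2=\min\{c/2,(\log2)/n_0\}$.

Choose $C_3$ and $C_5$ so small that $C(\sqrt{MC_3}+\sqrt{C_5})\le1/2$, and that
$\eta\le MC_3$ and $\delta\le C_5$ meet all the smallness conditions above,
including those of Lemma~\ref{lem:small} for $n<n_0$. Then
$C(\sqrt\eta+\sqrt\delta)\le\epsilon/2$. Next, $\eta t\ge C_1C_3\log(1/\epsilon)$
and $\epsilon\le1/2$. So a large enough $C_1$ ensures that $t\ge t_0$, that
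$Ce^{-\eta t/2}\le\epsilon/2$, and that $\eta t\ge1/c_n$ for all $n<n_0$.

If $n\ge n_0$, Lemma~\ref{lem:couple} gives
$\cW(Z_t,\mu)\le\epsilon+e^{-C_2n}$. If $n<n_0$, Lemma~\ref{lem:small} gives
$\cW(Z_t,\mu)\le1/2\le e^{-C_2n}$.
\end{proof}

\end{document}
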